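# A Dichotomy for Complete-Linkage Clustering on Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Großwendt and Röglin proved that complete linkage approximates the diameter $k$-clustering problem within a constant factor in every normed space of fixed dimension. We ask which other data can be added to Euclidean coordinates without losing this guarantee. Let $X$ be any metric space and let $d\ge3$ be fixed. We prove that complete linkage is an $O(1)$-approximation on $X\times\mathbb R^d$ if and only if $X$ is doubling. If $X$ is not doubling, then the worst-case factor is at least $k$ for every $k$, however ties are broken. Thus one categorical attribute with unboundedly many values destroys the guarantee.

The same construction gives the lower bound $k$ for Euclidean inputs of unbounded dimension and for weighted planar graphs of treewidth two. Both thresholds are sharp: the factor is constant on trees, and it is constant on the maximum product of a categorical attribute with the plane.

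## 1 Introduction

Complete linkage builds a hierarchy of clusterings by repeatedly joining the two clusters whose union has the smallest diameter. It needs only the pairwise distances. It is therefore often applied to objects that are not vectors of small dimension, such as vertices of a network or records with both numerical and categorical attributes.

Its analysis has concentrated on two extremes. In a normed space of fixed dimension, every clustering in the hierarchy is within a constant factor of optimal [7]. In specially designed metric spaces, the factor can be linear in the number of clusters [3]. These results do not say which property of $\mathbb R^d$ is responsible for the guarantee, or whether it survives in familiar spaces such as planar networks. We answer the first question for all products with at least three Euclidean coordinates, and we answer the second in the negative.

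### 1.1 Problem Definitions and Algorithms

Let $P$ be a finite subset of a metric space $(Y,\mathrm{dist})$. For a non-empty set $A\subseteq P$ let

$$\mathrm{diam}(A)=\max_{a,b\in A}\mathrm{dist}(a,b),\quad \mathrm{rad}(A)=\inf_{y\in Y}\max_{a\in A}\mathrm{dist}(a,y),\quad \mathrm{drad}(A)=\min_{y\in A}\max_{a\in A}\mathrm{dist}(a,y).$$

We write $\mathrm{cost}$ for any one of these objectives. Each satisfies $\mathrm{cost}\le\mathrm{diam}\le2\,\mathrm{cost}$. A *$k$-clustering* is a partition of $P$ into $k$ non-empty sets. Its cost is the largest cost of a part, and $\mathrm{opt}_k$ is the least cost of a $k$-clustering.

The algorithm **CL** begins with singletons and always merges two clusters whose union has least cost. Every way of breaking ties defines a *run*, and $\mathcal C_k$ denotes the $k$-clustering of the run. The three variants are $\mathbf{CL}^{\mathrm{diam}}$, $\mathbf{CL}^{\mathrm{rad}}$ and $\mathbf{CL}^{\mathrm{drad}}$. We call **CL** an *$O(1)$-approximation on $Y$* if there is a constant $c$ with $\mathrm{cost}(\mathcal C_k)\le c\cdot\mathrm{opt}_k$ for all finite $P\subseteq Y$, all runs and all $k$.

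A space is *doubling* with constant $\Lambda$ if, for all $r>0$, every set of diameter at most $2r$ can be covered by $\Lambda$ sets of diameter at most $r$. For $1\le q\le\infty$, the distance in the product $X\times_qZ$ is the $\ell_q$-norm of the pair of distances in $X$ and $Z$. Unless stated otherwise, $\mathbb R^d$ carries the Euclidean norm $|\cdot|$. A *uniform* space is one in which all non-zero distances are equal. It models a categorical attribute.

### 1.2 Related Work

Dasgupta and Long [6] proved a lower bound of $\Omega(\log k)$ for complete linkage in general metrics. Ackermann et al. [2] proved an upper bound of $O(\log k)$ in normed spaces of fixed dimension. They also gave a lower bound of $\Omega(\sqrt{\log k})$ for Euclidean inputs whose dimension grows with $k$, which is the best published Euclidean bound that we know.

Großwendt and Röglin [7] improved the upper bound to $O(1)$ by means of clustering intersection graphs. They asked whether $O(\log k)$ remains valid for metrics that do not come from norms. Arutyunova et al. [3] showed that it does not, by constructing metric spaces with factor $\Omega(k)$. This is the earlier result closest to ours. Like them, we force many phases of merges, each of which raises the diameter slightly. They can choose the metric to suit the phases, while we have to realize the phases in a prescribed space. For general metrics and $k>4$, Dasgupta and Laber [5] proved the upper bound $k^{1.30}$.

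Abboud, Cohen-Addad and Klein [1] proved conditional lower bounds on the running time of complete linkage in planar graphs. Encoding bit vectors in farthest-pair distances, as our planar instances do, also underlies their reduction.

### 1.3 Our Results

Our main result is a dichotomy for $\mathbf{CL}^{\mathrm{diam}}$ on $X\times_q\mathbb R^d$, for every metric space $X$, every $q$ and every fixed $d\ge3$ (Theorem 12).

- If $X$ is doubling, the approximation factor is bounded by a constant.
- Otherwise, for every $k$ and every $\varepsilon>0$, there is an input on which every run has factor at least $k-\varepsilon$.

For these spaces the question of [7] thus has a complete answer: the bound $O(\log k)$ holds exactly when the bound $O(1)$ holds, and this happens exactly when $X$ is doubling. The lower bound applies, for example, to Euclidean vectors of unbounded dimension with four non-zero entries, and to the Riemannian manifold of positive definite $4\times4$ matrices (Corollary 13).

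We prove the same lower bound for subsets of the vertices of weighted planar graphs of treewidth two (Theorem 9). On weighted trees the factor is constant (Theorem 15).

The assumption $d\ge3$ cannot be dropped. If $U$ is uniform, then $\mathbf{CL}^{\mathrm{diam}}$ is an $O(1)$-approximation on $U\times_\infty\mathbb R^2$. The dichotomy is also specific to the diameter, because both radius variants are $O(1)$-approximations on $U\times_\infty\mathbb R^d$ for every fixed $d$ (Theorem 16).

The lower bounds are our main contribution. We build the hierarchy from the top down. At depth $t$ there are $\exp(O(t\log t))$ clusters, and we keep them apart by giving them random sign vectors of length $M=\Theta(t\log t)$. Each sign determines at which end of a certain line the cluster has a point. In $\mathbb R^3$ there is room for $M$ lines such that opposite ends of one line are farther apart, by $\Omega(1/M)$, than ends of different lines. This lets the diameter drop by $\Omega(1/(t\log t))$ at depth $t$. The sum of these terms diverges, so we eventually reach arbitrarily small clusters. In the plane the corresponding gap is $O(1/M^2)$ and the sum converges.

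Section 2 contains the construction, and Section 3 derives the lower bounds. Section 4 proves the upper bounds, adapting ideas from [2] and [7], and completes the dichotomy.

## 2 Pin Forests

Throughout this section, $k\ge1$ and $0<\alpha\le1/10$ are fixed. We carry out one construction in two models. Model E will give the product instances and model L the planar ones.

### 2.1 Pins and Their Fundamental Properties

Each model has a space of *centers*, a set $\Theta$ of *directions* with its uniform probability measure $\mu$, a unit vector $\bar u$ for each direction $u$, and a symmetric *gap function* $g$.

| Model | Centers | $\Theta$ | $\bar u$ | $g(u,v)$ |
|---|---|---|---|---|
| E | $\mathbb R^3$ | unit vectors within distance $\alpha$ of $(1,0,0)$ | $u$ | $\frac\alpha8\lvert u-v\rvert^2$ |
| L | $\mathbb R$ | $[\alpha,2\alpha]$ | $1$ | $\lvert u-v\rvert$ |

**Definition 1.** A *pin* $p=(z,r,\sigma,u)$ consists of a center $z$, a length $r\ge\alpha/2$, a sign $\sigma\in\{+1,-1\}$ and a direction $u\in\Theta$. Its *tip* is $z+\sigma r\bar u$. For pins $p$ and $p'=(z',r',\sigma',u')$, let $D(p,p')$ be the distance between the tips in model E, and let

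$$D(p,p')=|z-z'|+r+r'-|\sigma u+\sigma'u'|$$

in model L. *Sliding* $p$ by $s\ge0$ replaces it by $(z+\sigma s\bar u,\,r-s,\,\sigma,\,u)$.

**Lemma 2.** *Let $C=8/\alpha^3$. The following hold in both models.*

1. *For all $u\in\Theta$ and $h\ge0$, we have $\mu\{v:g(u,v)<h\}\le Ch$.*
2. *We have $D(p,p')\le|z-z'|+r+r'-g(u,u')$. If $\sigma=\sigma'$, this also holds with $\alpha/4$ in place of $g(u,u')$.*
3. *If $u=u'$, $\sigma=+1$, $\sigma'=-1$ and $\Delta=\langle z-z',\bar u\rangle$, then*
$$r+r'+\Delta\ \le\ D(p,p')\ \le\ r+r'+|\Delta|+|z-z'|^2/\alpha.$$
4. *Sliding does not increase $D$. It preserves the tip and, in the situation of part 3, the value $r+r'+\Delta$.*

*Proof.* In model L all four parts follow directly from the definitions. Consider model E.

A cap of the unit sphere with chordal radius $s\le2$ has area $\pi s^2$. This gives part 1.

For unit vectors $e,e'$ we have $|re-r'e'|^2=(r+r')^2-rr'|e+e'|^2$. Since $rr'/(r+r')\ge\alpha/4$, it follows that
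$$|re-r'e'|\le r+r'-\tfrac\alpha8|e+e'|^2 .$$
Take $e=\sigma u$ and $e'=\sigma'u'$. For opposite signs the subtracted term equals $g(u,u')$. For equal signs it is at least $\frac\alpha8(4-4\alpha^2)\ge\alpha/4\ge g(u,u')$. This gives part 2.

In part 3, the difference of the tips has component $r+r'+\Delta$ along $u$, and its orthogonal component has length at most $|z-z'|$. Both bounds follow because $r+r'\ge\alpha$. Part 4 holds because sliding does not move the tip. ∎

### 2.2 Construction of the Forest

Set
$$L=\lceil64C\rceil,\qquad \eta=\frac4L,\qquad Q=5L,\qquad M_t=\lceil200\,Q\,t\ln t\rceil,\qquad \delta_t=\frac1{16\,CLM_t}.$$
Choose $t_0\ge k+1$ so large that, for all $t\ge t_0$,
$$M_t+1\le t^2,\qquad \delta_{t+L}\ge0.9\,\delta_t,\qquad 100\,Q^2\delta_t\le\alpha. \tag{1}$$
Let $\rho_{t_0}=1$ and $\rho_{t+1}=\rho_t-\delta_t$. Since $\sum_t\delta_t$ diverges, there is a first index $T$ with $\rho_T\le2\alpha$. By (1), $\rho_T>\alpha$.

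We build a forest with levels $t_0,\dots,T$. Each node $B$ has a center $z_B$ and *holds* some pins with this center. Level $t_0$ consists of $k+1$ roots with center $0$. Each root forms a *sibling group* by itself, and the children of any node form a sibling group. A node counts as its own ancestor.

Every non-root node $A$ *inherits* exactly one pin from its parent. Let $u_A$ be the direction of this pin. If $A$ has level $s$ and the pin was created at level $s'$, we put
$$h_A=\eta(\rho_{s'}-\rho_s).$$
Level $t$ is processed in three steps.

**Drawing lines.** Draw $M_t$ pairs $(u,b)$, called *lines*, one after another. Here $u$ has distribution $\mu$ and $b$ is uniform in $[0,Q\delta_t)$. For each line and each sibling group of level $t$, draw a uniform sign. All these choices are independent.

A line $(u,b)$ is *discarded* if $g(u,v)<4\delta_t$ for the direction $v$ of some previously drawn line of the levels $t-L+1,\dots,t$. It is *blocked* at a node $B$ of level $t$ if some non-root ancestor $A$ of $B$, of level $s$, satisfies
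$$g(u,u_A)<\begin{cases}h_A+3\delta_s&\text{if }t-s<L,\\ h_A&\text{otherwise.}\end{cases}$$

**Creating pins.** Every node $B$ of level $t$ creates one pin $(z_B,r,\sigma,u)$ on each line $(u,b)$ that is neither discarded nor blocked at $B$. The sign $\sigma$ is the one drawn for this line and the sibling group of $B$. The length is
$$r=\rho_t-(\xi\bmod Q\delta_t),\qquad\text{where}\quad \xi=\sigma\big(\langle z_B,\bar u\rangle-b\big)+\delta_t/10$$
and the remainder is taken in $[0,Q\delta_t)$. The node holds these pins and, unless it is a root, its inherited pin.

**Passing pins on.** If $t<T$, then $B$ gets one child for each pin that it holds. The child inherits this pin, slid by $(1-\eta)\delta_t$. The center of the child is the center of the slid pin.

We regard a pin as keeping its identity when it slides. Each pin ends at exactly one node of level $T$, and we call these nodes *leaves*. The *final distance* of two pins is the value of $D$ for their versions at the leaves.

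We record three consequences of the construction. First, a pin created at level $s'$ starts with length in $(\rho_{s'}-Q\delta_{s'},\rho_{s'}]$. When it is inherited by a node $A$ of level $s$, its length therefore satisfies
$$\alpha/2\le\rho_s-Q\delta_{s'}\le r\le\rho_s+h_A. \tag{2}$$
In particular, all lengths are admissible in Definition 1.

Second, if $A$ has level $s$ and is an ancestor of a node $B$ of level $t$, then $|z_B-z_A|\le(1-\eta)(\rho_s-\rho_t)$. Equivalently,
$$|z_B-z_A|+\rho_t\le\rho_s-\eta(\rho_s-\rho_t). \tag{3}$$

Third, suppose that $B$ and $B'$ create pins with signs $+1$ and $-1$ on the same line of level $t$. Let $\xi,\xi'$ be the values used for their lengths $r,r'$, and put
$$\Delta=\langle z_B-z_{B'},\bar u\rangle,\qquad J=\Big\lfloor\frac{\xi}{Q\delta_t}\Big\rfloor+\Big\lfloor\frac{\xi'}{Q\delta_t}\Big\rfloor .$$
Then
$$\xi+\xi'=\Delta+\delta_t/5\qquad\text{and}\qquad r+r'+\Delta=2\rho_t-\delta_t/5+JQ\delta_t. \tag{4}$$
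The lengths were chosen for the sake of this identity. It lets close relatives be far enough apart not to merge early, and yet close enough to fit into their common ancestor.

### 2.3 Analysis of the Forest at Different Levels

We first show that nodes from different sibling groups can be kept apart.

**Lemma 3.** *Whatever the outcome of the earlier levels, the following holds at level $t$ with positive probability. Any two nodes from different sibling groups create two pins, one each, whose final distance is at least $y_t:=2\rho_t-\delta_t/5$.*

*Proof.* We begin by bounding the measure of the directions blocked at a node $B$. Divide its non-root ancestors into maximal segments that inherit the same pin. If a segment occupies the levels $s'+1,\dots,s$, then its pin was created at level $s'$, and $h_A\le\eta(\rho_{s'}-\rho_s)$ throughout the segment. These bounds telescope to a total of at most $\eta$.

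At most $L$ segments contain a node of a level $s$ with $t-s<L$, and for such a level $3\delta_s\le4\delta_t$. Applying Lemma 2(1) once per segment shows that the blocked directions have measure at most
$$C(\eta+4L\delta_t)\le\frac1{16}+\frac1{4M_t}\le\frac18 .$$

Now fix nodes $B,B'$ from different sibling groups. Consider one line, conditioned on all earlier lines and their signs. It is discarded with probability at most $LM_t\cdot4C\delta_t=1/4$. Hence both nodes create a pin on it with probability at least $1/2$. This event depends only on the direction $u$ of the line.

Given such a direction, name the nodes so that $\Delta\ge0$. With probability $1/4$, the signs of $B$ and $B'$ are $+1$ and $-1$, respectively. Given this, the choice of $b$ yields $(\xi\bmod Q\delta_t)\le\delta_t/5$ with probability $1/(5Q)$. In that case (4) gives
$$\xi'\ge\delta_t/5-\xi\ge-Q\delta_t\Big\lfloor\frac\xi{Q\delta_t}\Big\rfloor ,$$
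so $J\ge0$. By (4) and Lemma 2(3,4), the final distance of the two pins is then at least $y_t$, regardless of the later levels.

Each line thus succeeds for $B,B'$ with conditional probability at least $1/(40Q)$. All lines fail with probability at most $\exp(-M_t/(40Q))\le t^{-5t}$. By (1), level $t$ has at most $(k+1)\prod_{s=t_0}^{t-1}s^2\le t^{2t}$ nodes. A union bound over the at most $t^{4t}$ pairs completes the proof. ∎

From now on we fix, level by level, outcomes for which Lemma 3 holds. For a node $A$, let $P_A$ be the set of pins that end at leaves below $A$. The next lemma shows that the pins added at later levels never make $P_A$ too wide.

**Lemma 4.** *If $A$ has level $s$, then any two distinct pins in $P_A$ have final distance at most $x_s:=2\rho_s-3\delta_s$.*

*Proof.* By Lemma 2(4), it suffices to bound $D$ for any earlier versions of the two pins. Each pin in $P_A$ is either the pin inherited by $A$ or was created in the subtree of $A$. We use the version held by $A$ in the first case and the newly created version in the second. Note that (1) gives
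$$\eta(\rho_s-\rho_t)\ge0.9\,\eta L\delta_s\ge3\delta_s\qquad\text{if }t-s\ge L. \tag{5}$$

Suppose first that one pin is inherited by $A$, and that the other is created with direction $u$ by a node $B$ of level $t$. By Lemma 2(2), (2) and (3),
$$D\le2\rho_s-\eta(\rho_s-\rho_t)+h_A-g(u,u_A).$$
The line of the second pin is not blocked at $B$. If $t-s<L$, this gives the claim directly. Otherwise it gives the claim together with (5).

Now suppose that the pins are created by nodes $B,B'$ of levels $t\ge t'\ge s$, with directions $u,u'$. By Lemma 2(2) and (3),
$$D\le2\rho_s-\eta(\rho_s-\rho_t)-g(u,u').$$
By (5) we may assume $t-s<L$. If the pins lie on different lines, then the later line was not discarded, so $g(u,u')\ge4\delta_t\ge3\delta_s$. If they have equal signs, we may replace $g(u,u')$ by $\alpha/4\ge3\delta_s$. In both cases we are done.

It remains to treat opposite signs on the same line, say $+1$ at $B$ and $-1$ at $B'$. Then $t=t'$ and the two nodes belong to different sibling groups, so $t\ge s+2$. Moreover,
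$$|\Delta|\le|z_B-z_{B'}|\le2L\delta_s\le Q\delta_t/2 .$$
Since $JQ\delta_t\le\xi+\xi'=\Delta+\delta_t/5<Q\delta_t$, we have $J\le0$. If $J=0$, the same inequality gives $\Delta\ge-\delta_t/5$, so $|\Delta|-\Delta\le2\delta_t/5$. If $J\le-1$, we use $|\Delta|-\Delta\le Q\delta_t$. In either case (4) yields
$$r+r'+|\Delta|\le2\rho_t+\delta_t/5 .$$
By (1), we also have $|z_B-z_{B'}|^2/\alpha\le\delta_t/400$. Lemma 2(3) now gives
$$D\le2\rho_t+\delta_t/2\le2\rho_s-2\delta_s-2\delta_{s+1}+\delta_s/2\le2\rho_s-3\delta_s. \qquad ∎$$

Let $\mathcal P_t$ consist of the sets $P_A$ for the nodes $A$ of level $t$. These sets are non-empty, because every non-root inherits a pin and every root creates one by Lemma 3. Hence $\mathcal P_T,\dots,\mathcal P_{t_0}$ are successively coarser partitions of the pins, and $\mathcal P_{t_0}$ has $k+1$ parts.

**Observation 5.** *The sequence $y_t$ is decreasing, and*
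$$x_{t-1}<y_t\quad(t_0<t\le T),\qquad 0<x_T<y_T<4\alpha,\qquad y_{t_0}\ge2-\alpha .$$
*The pins held by leaves have length at most $3\alpha$. All centers and tips have norm at most $1$. In model E, all tips are within distance $\alpha$ of the first coordinate axis.*

*Proof.* The claims about $x_t$ and $y_t$ follow from their definitions and from $x_{t-1}=2\rho_t-\delta_{t-1}$. By (2), the lengths at the leaves are at most $\rho_T+\eta\le3\alpha$. By (3) and its derivation, every center and every tip is a linear combination of vectors $\bar u$ whose coefficients have absolute values summing to at most $1$. This gives the remaining claims. ∎

## 3 Lower Bounds for the Approximation Factor of CL

In this section the objective is the diameter. We turn pins into points in such a way that every run follows the forest from the leaves to the roots.

**Observation 6.** *Let $\mathcal P$ be a refinement of $\mathcal P'$. Suppose that every part of $\mathcal P'$ has diameter at most $x$. Suppose also that the union of any two parts of $\mathcal P$ from different parts of $\mathcal P'$ has diameter greater than $x$. Then every run that reaches $\mathcal P$ also reaches $\mathcal P'$.*

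Indeed, until $\mathcal P'$ is reached, some merge inside a part of $\mathcal P'$ is available, and it is cheaper than every merge across parts.

### 3.1 Products with a Non-Doubling Space

We need only the following standard property of non-doubling spaces.

**Lemma 7.** *If $X$ is not doubling, then for every $n$ and every $\zeta>0$ there are $\lambda>0$ and $n$ points of $X$ whose pairwise distances lie in $[\lambda,(1+\zeta)\lambda]$.*

*Proof.* For every $\Lambda$ there are $r>0$ and a set of diameter at most $2r$ that cannot be covered by $\Lambda$ balls of radius $r/2$. Choosing points greedily gives more than $\Lambda$ points with pairwise distances in $(r/2,2r]$. Cut this range into $\lceil\log_{1+\zeta}4\rceil$ intervals whose endpoints have ratio at most $1+\zeta$, and color each pair by the interval containing its distance. For large $\Lambda$, Ramsey's theorem gives a monochromatic set of $n$ points. ∎

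**Theorem 8.** *Let $X$ be a non-doubling metric space and let $1\le q\le\infty$. For every $k\ge1$ and $\varepsilon>0$ there is a finite set $P\subseteq X\times_q\mathbb R^3$ with $|P|>k$ on which every run of $\mathbf{CL}^{\mathrm{diam}}$ satisfies*
$$\mathrm{diam}(\mathcal C_k)\ge(k-\varepsilon)\,\mathrm{opt}_k .$$

*Proof.* Take the forest in model E and choose $\lambda$ with $x_T<\lambda<y_T$. Write $\Phi(a,b)=\|(a,b)\|_q$. For $t_0<t\le T$ we have $y_t>\max\{\lambda,x_{t-1}\}$. Hence $\Phi(\lambda,x_{t-1})<\Phi(\lambda,y_t)$, also when $q=\infty$. By continuity there is $\zeta\in(0,1]$ with
$$\Phi\big((1+\zeta)\lambda,\,x_{t-1}\big)<\Phi(\lambda,y_t)\qquad(t_0<t\le T). \tag{6}$$

By Lemma 7, after rescaling $X$ we can choose a point $a_B\in X$ for every leaf $B$ so that all pairwise distances lie in $[\lambda,(1+\zeta)\lambda]$. The rescaling is harmless, because it can be undone by rescaling the whole instance. Represent each pin of a leaf $B$ by the pair consisting of $a_B$ and its tip, and let $P$ be the set of these points. Only pins of the same leaf can give the same point, so each $\mathcal P_t$ defines a partition of $P$.

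Points of the same leaf have distance at most $x_T<\lambda$ by Lemma 4. Points of different leaves have distance at least $\lambda$. By Observation 6, every run reaches $\mathcal P_T$. Lemmas 3 and 4 and inequality (6) allow us to apply Observation 6 to each pair $\mathcal P_t,\mathcal P_{t-1}$. Therefore $\mathcal C_{k+1}=\mathcal P_{t_0}$. By Lemma 3, the next merge creates a cluster of diameter at least $y_{t_0}\ge2-\alpha$.

On the other hand, cut $[-1,1]$ into $k$ intervals of equal length and group the points by the first coordinate of their tips. Observation 5 gives
$$\mathrm{opt}_k\le2/k+2\alpha+2\lambda\le2/k+10\alpha .$$
The ratio $(2-\alpha)/(2/k+10\alpha)$ tends to $k$ as $\alpha\to0$. ∎

### 3.2 Planar Graphs

**Theorem 9.** *For every $k\ge1$ and $\varepsilon>0$ there are an edge-weighted planar graph of treewidth at most two and a set $P$ of more than $k$ of its vertices such that, in the shortest-path metric, every run of $\mathbf{CL}^{\mathrm{diam}}$ on $P$ satisfies $\mathrm{diam}(\mathcal C_k)\ge(k-\varepsilon)\,\mathrm{opt}_k$.*

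*Proof.* Take the forest in model L. Start with two disjoint paths, the *rails*. Each rail has one vertex for every number that is the center of a leaf, in increasing order, and its edge lengths are the differences of these numbers. For each leaf $B$, join the two vertices at $z_B$ by a *rung* of length $16\alpha$. For each pin $(z_B,r,\sigma,u)$ of $B$, subdivide this rung at distance $8\alpha+\sigma u$ from the first rail and attach there a pendant edge of length $r$. Let $P$ consist of the ends of the pendant edges.

The graph arises from a ladder by duplicating edges, subdividing edges and attaching pendant edges. It is therefore planar and has treewidth at most two.

Two points on the same rung have distance at most $3\alpha+4\alpha+3\alpha=10\alpha$. For points on different rungs, the routes along the two rails have lengths
$$r+r'+|z-z'|+16\alpha\pm(\sigma u+\sigma'u').$$
A route that changes rails must traverse a third rung and is longer. The distance is thus $D(p,p')+16\alpha$, which is at least $12\alpha$.

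By Observation 6, every run reaches $\mathcal P_T$. Each part of $\mathcal P_{t-1}$ has diameter at most $x_{t-1}+16\alpha<y_t+16\alpha$. As before, the run passes through all the partitions $\mathcal P_t$, and $\mathrm{diam}(\mathcal C_k)\ge2-\alpha$. Grouping the points by their centers gives $\mathrm{opt}_k\le2/k+22\alpha$. Now let $\alpha\to0$. ∎

These instances have diameter close to $2$, and every distance differs by at most $22\alpha$ from the distance $|z-z'|$ on the real line. The factor $3$ known for the line [2] therefore does not survive additive errors that are an arbitrarily small fraction of the diameter.

## 4 Upper Bounds for the Approximation Factor of CL

In this section, $\mathrm{cost}$ is any of the three objectives. For a given run, let $\mathcal A_x$ be the clustering just before the first merge of cost greater than $x$, or the final clustering if there is no such merge. Put $N(x)=|\mathcal A_x|$. Every cluster of $\mathcal A_x$ has cost at most $x$, and the union of any two has cost greater than $x$. If $N(x)\le k$, then $\mathrm{cost}(\mathcal C_k)\le x$.

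When comparing two values $x<y$, we call a cluster of $\mathcal A_y$ *old* if it belongs to $\mathcal A_x$, and *new* otherwise. The clusters of $\mathcal A_x$ contained in new clusters are called *pieces*. If there are $o$ old clusters, $\nu$ new clusters and $w$ pieces, then
$$N(x)=o+w,\qquad N(y)=o+\nu,\qquad w\ge2\nu. \tag{7}$$
Let $\mathrm{cov}(P,r)$ be the least number of sets of diameter at most $r$ that cover $P$.

### 4.1 From $O(k)$ Clusters to $k$ Clusters

Großwendt and Röglin [7] use the clustering intersection graph to control the last $k$ merges. The following variant of their result is a counting argument in the same graph.

**Lemma 10.** *Let $\beta,m\ge1$. Suppose that $N(\beta r)\le m\cdot\mathrm{cov}(P,r)$ for all finite $P\subseteq Y$, all runs and all $r>0$. Then **CL** is an $O(1)$-approximation on $Y$, with a constant depending only on $\beta$ and $m$.*

*Proof.* Let $k<|P|$, fix an optimal $k$-clustering, and put $r=2\,\mathrm{opt}_k$. Two clusters *touch* if they meet a common optimal cluster. Let $x\ge r$ and consider clusters of cost at most $x$. If two of them touch, their union has cost at most $5x$. If two of them touch a common third one, their union has cost at most $8x$.

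Put $j=\lceil\log_2(3m)\rceil$, $\tau_i=5^i\beta r$ and $\tau=8\tau_j$. It suffices to prove $N(\tau)\le k$, so suppose that $N(\tau)>k$.

Delete every cluster of $\mathcal A_\tau$ that touches no other. Each deleted cluster is a union of optimal clusters, so the remaining clusters still outnumber the remaining optimal clusters. The merges inside the remaining clusters form the beginning of a run on the remaining points. For $x\le\tau$, the clustering $\mathcal A_x$ of this run is the restriction of the original one. We pass to this run and let $k$ denote the number of remaining optimal clusters. Then $N(\tau)>k$, $\mathrm{cov}(P,r)\le k$, and every cluster of $\mathcal A_\tau$ touches another.

Compare $\tau_j$ with $\tau$. No two old clusters touch, so every old cluster touches a piece. No piece touches two old clusters. Hence $o\le w$, and (7) gives
$$N(\tau_j)-N(\tau)\ge w/2\ge N(\tau)/3 .$$
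In particular, $N(\tau_j)-k>k/3$.

Next compare $\tau_i$ with $\tau_{i+1}$ for $0\le i<j$. No two old clusters touch, so $o\le k$. By (7),
$$N(\tau_i)-k=(o-k)+w\ge2(o-k)+2\nu=2\big(N(\tau_{i+1})-k\big).$$
It follows that $N(\beta r)>2^jk/3\ge mk$, contrary to the assumption. ∎

### 4.2 Doubling Spaces and the Dichotomy

An *$(x,\varepsilon)$-typing* assigns a type to each non-empty subset of $P$ of cost at most $x$, so that the union of two sets of equal type has cost at most $(1+\varepsilon)x$. When $x$ is compared with $(1+\varepsilon)x$, the old clusters have distinct types. If there are $F$ types, (7) therefore gives
$$N\big((1+\varepsilon)x\big)\le\frac{N(x)+F}2. \tag{8}$$
The typing in the next proof follows Ackermann et al. [2].

**Lemma 11.** *If $Y$ is doubling with constant $\Lambda$, then $N(x)\le m\cdot\mathrm{cov}(P,x)$ for all $x>0$, where $m$ depends only on $\Lambda$.*

*Proof.* Let $j=\lceil\log_2(2\Lambda)\rceil$ and $\varepsilon=2^{1/j}-1$. Cover $P$ by $\mathrm{cov}(P,x)$ sets $S$ of diameter at most $x$. The $2x$-neighborhood of each $S$ can be covered by $\ell=\Lambda^{\lceil\log_2(5/\varepsilon)\rceil}$ cells of diameter at most $\varepsilon x$.

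As the type of a set of cost at most $x$, take one set $S$ that it meets, together with the list of the cells for $S$ that it meets. If two sets have equal type, then every point of either is within $\varepsilon x$ of the other. This is therefore an $(x,\varepsilon)$-typing with at most $2^\ell\,\mathrm{cov}(P,x)$ types. Applying (8) $j$ times yields
$$N(2x)\le\frac{N(x)}{2\Lambda}+2^\ell\,\mathrm{cov}(P,x).$$
Put $m=2^{\ell+1}\Lambda$. Since $\mathrm{cov}(P,x)\le\Lambda\,\mathrm{cov}(P,2x)$, the claim for $x$ implies the claim for $2x$. The claim is trivial when $x$ is smaller than all non-zero distances in $P$. ∎

**Theorem 12.** *Let $X$ be a non-empty metric space, $d\ge3$ and $1\le q\le\infty$.*

1. *If $X$ is doubling, then $\mathbf{CL}^{\mathrm{diam}}$ is an $O(1)$-approximation on $X\times_q\mathbb R^d$. The constant depends only on $d$ and the doubling constant of $X$.*
2. *If $X$ is not doubling, then for all $k\ge1$ and $\varepsilon>0$ there is a finite subset of $X\times_q\mathbb R^d$ on which every run has approximation factor at least $k-\varepsilon$ for $k$ clusters.*

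*Proof.* A product of two doubling spaces is doubling, with a constant depending only on those of the factors. Part 1 thus follows from Lemmas 10 and 11. Part 2 follows from Theorem 8. ∎

**Corollary 13.** *The lower bound of Theorem 12(2) holds for*

1. *Euclidean inputs of unbounded dimension in which every vector has at most four non-zero entries;*
2. *positive definite $4\times4$ matrices with the distance $\|\log(A^{-1/2}BA^{-1/2})\|_F$;*
3. *the $\ell_2$-product $X^4$, for every unbounded geodesic space $X$ that is not doubling.*

*Proof.* For part 1, let $X$ be an infinite orthonormal set and let $q=2$. A finite instance uses finitely many coordinates.

For part 2, consider the block-diagonal matrices with blocks $e^aS$, $e^b$ and $e^c$, where $S$ is a positive definite $2\times2$ matrix of determinant $1$. They form a copy of $H\times_2\mathbb R^3$, where $H$ is a rescaled hyperbolic plane. The space $H$ is not doubling.

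For part 3, note that $X$ contains arbitrarily long segments. Hence $X^3$ contains a copy of every bounded subset of $\mathbb R^3$. ∎

### 4.3 Trees and the Two-Dimensional Case

Our lower bound rests on a divergent series. We now show that the factor is constant when there are so few types that the corresponding series converges.

**Lemma 14.** *Let $c\ge1$, $K\ge1$ and $x_0>0$. Suppose that for all $x\ge x_0$ and $0<\varepsilon\le1$ there is an $(x,\varepsilon)$-typing of $P$ with at most $K\exp(c/\sqrt\varepsilon)$ types. Then $N(\beta x_0)\le mK$, where $\beta,m\ge1$ depend only on $c$.*

*Proof.* For $i\ge1$, define $\varepsilon_i$ by $\exp(c/\sqrt{\varepsilon_i})=(4/3)^i$. Let $i_0$ be the least index with $\varepsilon_{i_0}\le1$. If $i\ge i_0$, $x\ge x_0$ and $N(x)\le2K(4/3)^i$, then (8) gives
$$N\big((1+\varepsilon_i)x\big)\le2K(4/3)^{i-1}.$$
Start at $x_0$ with a sufficiently large $i$ and descend to $i_0$. The claim follows with $m=2(4/3)^{i_0-1}$ and $\beta=\prod_{i\ge i_0}(1+\varepsilon_i)$. This product is finite because $\varepsilon_i=O(1/i^2)$. ∎

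**Theorem 15.** *All three variants of **CL** are $O(1)$-approximations on edge-weighted trees, with an absolute constant.*

*Proof.* Let $r>0$ and cover $P$ by $K=\mathrm{cov}(P,r)$ sets of diameter at most $r$. Choose a representative in each of them. By Lemmas 10 and 14, it suffices to give an $(x,\varepsilon)$-typing with $O(K/\varepsilon^2)$ types for all $x\ge5r$ and $0<\varepsilon\le1$.

View the edges as segments. For $A\subseteq P$, let $r_A=\mathrm{diam}(A)/2$ and let $c_A$ be the midpoint of a farthest pair $a,a'\in A$. Every point $y$ of the tree satisfies
$$\max_{b\in A}\mathrm{dist}(y,b)=\mathrm{dist}(y,c_A)+r_A .$$
Hence two sets $A,B$ of cost at most $x$ may receive the same type whenever $\mathrm{dist}(c_A,c_B)+|r_A-r_B|\le\varepsilon x$.

If $r_A\le r$, let the type of $A$ be a covering set that it meets. The union of two such sets of equal type has diameter at most $5r\le x$.

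If $r_A>r$, then $c_A$ lies on the path between the representatives of $a$ and $a'$, which have distance at most $3x$. Form the graph that joins representatives at distance at most $3x$, and take a spanning forest of it. Its edges correspond to fewer than $K$ paths in the tree, each of length at most $3x$, and these paths contain all such midpoints $c_A$. Cut the paths, and also the range $[0,x]$ of $r_A$, into intervals of length at most $\varepsilon x/2$. This gives $O(K/\varepsilon^2)$ further types. ∎

For the last result we use a theorem of Bronshtein [4]: for $0<\varepsilon\le1$, the non-empty closed convex subsets of the unit disk can be divided into $\exp(O(1/\sqrt\varepsilon))$ classes, each of diameter at most $\varepsilon$ in the Hausdorff distance.

**Theorem 16.** *Let $U$ be a uniform space of any cardinality and let $V$ be a finite-dimensional normed space. Then $\mathbf{CL}^{\mathrm{rad}}$ and $\mathbf{CL}^{\mathrm{drad}}$ are $O(1)$-approximations on $U\times_\infty V$. So is $\mathbf{CL}^{\mathrm{diam}}$ if $\dim V\le2$ or the unit ball of $V$ is a polytope. All constants depend only on $V$.*

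*Proof.* Let $\lambda$ be the non-zero distance in $U$. We verify the hypothesis of Lemma 10.

If $r<\lambda$, then every set of cost at most $r$ lies in a single copy of $V$. Up to $\mathcal A_r$, the run consists of separate runs in these copies. Summing Lemma 11 over the copies gives $N(r)=O(\mathrm{cov}(P,r))$. This suffices because $N$ is non-increasing.

Now let $r\ge\lambda$. We apply Lemma 14 with $x_0=r$ and $K=\mathrm{cov}(P,r)$. For $x\ge r$, a set has cost at most $x$ if and only if its projection to $V$ does. The type of such a set first records one of the $K$ covering sets that it meets. This confines the projection to a fixed ball of radius $3x$. The rest of the type depends on the case.

- For the radius objectives, record an optimal center of the projection up to distance $\varepsilon x$. There are $O(1/\varepsilon)^{\dim V}$ possibilities.
- If the unit ball is a polytope, write the norm as the maximum of finitely many linear functionals. Record the maximum of each functional on the projection up to $\varepsilon x$. The number of possibilities is polynomial in $1/\varepsilon$.
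- If $\dim V\le2$, record the convex hull of the projection up to Hausdorff distance $\varepsilon x$. By Bronshtein's theorem and the equivalence of norms, there are $\exp(O(1/\sqrt\varepsilon))$ possibilities.

In the first case, the recorded center of one set serves any other set of the same type with radius $(1+\varepsilon)x$. In the other two cases, the largest distances from any point of $V$ to two projections of the same type differ by at most $\varepsilon x$. Each rule is therefore an $(x,\varepsilon)$-typing, and Lemma 14 applies. ∎

## 5 Conclusions

On products with at least three Euclidean coordinates, the doubling property is necessary and sufficient for complete linkage to approximate the diameter within a constant factor. Without it the worst-case factor is at least $k$. Planarity and bounded treewidth are no substitute for it.

Our instances are very large compared with $k$, because $\sum 1/(t\log t)$ diverges slowly. We have not determined the approximation factor on these spaces as a function of the number of points. We also leave open which spaces $X$ give a constant factor on $X\times_q\mathbb R^d$ for $d\le2$, where our positive result for non-doubling $X$ covers only uniform spaces and $q=\infty$. Finally, outerplanar graphs lie between the classes of Theorems 9 and 15, and it would be interesting to know on which side they fall.
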